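# Slow Variation Does Not Replace Memory: Regret Bounds for Distributed One-Point Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ agents that minimize bounded, 1-Lipschitz convex losses on the unit ball of $\mathbb R^d$ for $T$ rounds. Each loss changes by at most $\theta\in[1/T,2]$ per round, and the network keeps at most $d^{2-\gamma}$ bits between rounds. Fix $\gamma\in(0,1)$ and $\beta>2$, and let $d$ be large, $N\le d^2$ and $4d^2\le T\le d^\beta$. First, we prove that every randomized algorithm with one-point feedback has regret $\Omega(\sqrt d\,N^{3/4}\min\{\theta T,\sqrt\theta\,T^{3/4}\})$. For smooth losses the bound is $\Omega((d\theta NT)^{2/3})$. Then we show that residual feedback with $O(d\log T)$ bits per agent attains these rates. On a fixed connected network, the first is attained for $\theta\gtrsim T^{-1/2}$ and the second for $\theta\ge d^5/T$. Finally, with full information the optimal regret under the memory limit is of order $N\min\{\theta T,\sqrt T\}$, provided each agent has $O(d\log T)$ bits. At $\theta=T^{-1/2}$ this is $N\sqrt T$, whereas unlimited memory gives $O(N\sqrt{d\log T})$.

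## 1. Introduction

In online optimization with one-point feedback, the learner sees a single value of each loss function. The gradient estimator of Flaxman, Kalai and McMahan [1] gives regret $O(\sqrt d\,T^{3/4})$ for bounded Lipschitz convex losses. One-point residual feedback (ORF) [2, 3] subtracts the previously observed value from the current one. This reduces the variance when the losses vary slowly, and it stores only one additional number.

Wang, Mo, Zuo and Zheng [4] brought ORF to networks. They state regret bounds $O(\max\{T^{2/3},\Theta_T^2\})$ for Lipschitz convex losses and $O(\max\{T^{1/2},\Theta_T^2\})$ for smooth convex losses. Here $\Theta_T$ is the accumulated variation, which is at most $NT\theta$ if every local loss changes by at most $\theta$ per round. They give no lower bounds.

Regret $\widetilde O(d^{3/2}\sqrt T)$ is now known without any assumption on the variation [5, 6]. These algorithms maintain a $d\times d$ matrix, while ORF maintains a vector. One might hope that slow variation makes the matrix unnecessary, because a learner can measure a slowly changing function again instead of remembering it. This raises the question of how much an algorithm with small memory can gain from slow variation.

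Earlier lower bounds do not answer this question. Hu et al. [7] treat algorithms that use gradient estimates only through their bias and variance. Memory lower bounds are known for regression [8, 9], expert advice [10], minimization of a fixed convex function [11, 12], and feasibility problems [13, 14]. The closest is Blanchard's layered construction [13], which forces a number of separation queries polynomial in the inverse accuracy. Its probing subspaces are resampled abruptly, and it does not control the variation of a loss sequence.

We consider algorithms with at most $d^{2-\gamma}$ bits in total. Our lower bounds assume that $d$ is large, $N\le d^2$, $4d^2\le T\le d^\beta$ and $1/T\le\theta\le2$. Their constants depend on $\gamma$ and $\beta$, and the losses are fixed in advance. The contributions are as follows.

**1.** In contrast to [7], we allow arbitrary queries and computations. We prove the one-point lower bounds
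$$\Omega\big(\sqrt d\,N^{3/4}\min\{\theta T,\sqrt\theta\,T^{3/4}\}\big)\qquad\text{and}\qquad\Omega\big((d\theta NT)^{2/3}\big)$$
for Lipschitz and smooth losses, respectively.

**2.** We improve both convex bounds of [4] to optimal ones over wide ranges of $\theta$. With new parameters, the algorithm of [4] matches the first lower bound in $d,\theta,N$ and $T$, provided $N\le d$ and $\theta\ge\Gamma^2\sqrt{N/T}$. Here $\Gamma$ is a mixing constant of the network. For smooth losses and $\theta\ge d^5/T$, an optimistic form of residual feedback matches the second bound up to a factor $O(N^{1/3})$. Its regret bound depends on the horizon only through $\theta T$.

**3.** We show that the obstruction remains when the entire loss is revealed after each round. The regret is then $\Omega(N\min\{\theta T,\sqrt T\})$, which $O(d\log T)$ bits per agent suffice to attain. After rescaling, losses of magnitude and Lipschitz constant at most $\sqrt T$ that change by at most 1 per round force regret $\Omega(NT)$. With unlimited memory the regret on such losses is $O(N\sqrt{dT\log T})$.

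The lower bounds have two ingredients. The first expands one comparator into polynomially many affine measurements that a small memory cannot predict. This is a linear analogue of the recursive generator of Nisan and Zuckerman [15]. The second turns $Q$ such measurements into a path of convex sets whose total Hausdorff length is only $O(\sqrt Q)$. This second step is what permits slow variation.

Section 2 gives the model and two information inequalities. Section 3 proves the lower bounds, Section 4 gives the algorithms, and Section 5 concludes.

**Notations.** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, and $\Pi$ is the projection onto it. $\|\cdot\|$ is the Euclidean or operator norm, $x'$ is the transpose of $x$, and $d_H$ is the Hausdorff distance. Mutual information $I$, differential entropy $h$ and relative entropy $\mathrm{KL}$ are measured in nats.

## 2. Problem Formulation and Preliminaries

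### 2.1. Problem Formulation

Agent $i\in\{1,\dots,N\}$ has a loss $f_t^i:\mathbb R^d\to\mathbb R$ in round $t$. The losses are fixed before play begins. Throughout, $d\ge2$, $T\ge4d^2$ and $1/T\le\theta\le2$.

**Assumption 1.** Every $f_t^i$ is convex and 1-Lipschitz. On $2\mathbb B$ we have $|f_t^i|\le1$ and, for $t\ge2$, $|f_t^i-f_{t-1}^i|\le\theta$.

We call the losses *smooth* if their gradients are also 1-Lipschitz. As in [4], agent $i$ chooses a decision $x_t^i\in\mathbb B$, and the regret is
$$R^T=\mathbb E\sum_{t=1}^T\sum_{i=1}^Nf_t^i(x_t^i)-\min_{x\in\mathbb B}\sum_{t=1}^T\sum_{i=1}^Nf_t^i(x).$$

**Definition 1.** An *$M$-bit algorithm* has a state $S_t\in\{0,1\}^M$, with $S_0$ fixed, and a read-only random tape $\omega$. The decisions $x_t^i\in\mathbb B$ and queries $q_t^i\in2\mathbb B$ are measurable functions of $(t,S_{t-1},\omega)$. The next state is a measurable function of these variables and the feedback. *One-point feedback* consists of the $N$ values $f_t^i(q_t^i)$. *Full information* consists of the $N$ functions $f_t^i$.

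Computation and communication within a round are unrestricted, so the lower bounds apply to every communication graph. They also apply to the usual bandit protocol, in which $q_t^i=x_t^i$.

### 2.2. Preliminaries

We use the variational inequality
$$\mathbb E_{\mathsf P}F\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^F.\tag{1}$$

The first lemma says that a random matrix expands a short, nearly unknown vector into a long, nearly unknown vector, unless much of the matrix is remembered.

**Lemma 1.** *Let $k\ge16$ be an integer, let $k^2$ divide $n$, and put $b=n/k$. Let $B$ be a standard Gaussian $n\times b$ matrix, and let $U$ be an independent uniform unit vector in $\mathbb R^b$. For any random variable $D$,*
$$I(BU;D)\le3k\,I(U;D\mid B)+\frac{k^3}{n}I(B;D)+\frac{5n}{2k}.$$

*Proof.* Write $I_1=I(B;D)$ and $I_2=I(U;D\mid B)=I(U;B,D)$. We may assume that both are finite. Put $r=b/k$. Given $(B,D)$, draw $U_1,\dots,U_r$ independently from the conditional law of $U$. For $\mathbf U=[U_1,\dots,U_r]$, conditional independence gives
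$$I(B;D,\mathbf U)\le I_1+rI_2.\tag{2}$$

Let $\mathbf U=OR$ be the QR factorization. Then $\det R=\prod_l\Delta_l$, where $\Delta_l$ is the distance from $U_l$ to the span of its predecessors. The squared distance $\Delta^2$ from a uniform unit vector to a fixed $2r$-dimensional subspace has law $\mathrm{Beta}(b/2-r,r)$. Since $r\le b/16$,
$$\mathbb E\Delta^{-b/2}=\prod_{l=1}^r\frac{b/2-l}{b/4-l}\le e^r.$$
The same bound holds for subspaces of smaller dimension. Applying (1) conditionally on $(B,D,U_{<l})$ gives $\frac b2\mathbb E[-\log\Delta_l]\le I_2+r$. Hence
$$-\mathbb E\log\det R\le2r(I_2+r)/b.\tag{3}$$

Let $h_0$ be the entropy of a standard Gaussian in dimension $nr$. Each $BU_l$ is standard Gaussian, and $(BU_l,D)$ has the law of $(BU,D)$. Therefore
$$rI(BU;D)\le h_0-h(B\mathbf U\mid D,\mathbf U)=h_0-h(BO\mid D,\mathbf U)-n\,\mathbb E\log\det R.\tag{4}$$

Let $E$ be the expected relative entropy of the law of $BO$ given $(D,\mathbf U)$ with respect to the standard Gaussian. By (2) and data processing, $E\le I_1+rI_2$. Use (1) with the bound $\log\mathbb Ee^{(nr-\chi^2_{nr})/k}\le nr/k^2$. This gives
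$$h_0-h(BO\mid D,\mathbf U)=E+\tfrac12\mathbb E\big(nr-\|BO\|_F^2\big)\le E+\frac{kE}2+\frac{nr}{2k}\le k(I_1+rI_2)+\frac{nr}{2k}.$$
Substitute this and (3) into (4), and divide by $r=n/k^2$. ∎

The second lemma combines side information with adaptive noisy queries. It uses the logarithmic Sobolev approach to bounding mutual information by Fisher information; see [16]. Let $\varpi$ be the density $\cos^2(\pi s/2)$ on $[-1,1]$.

**Lemma 2.** *Let $X,G$ be standard Gaussian vectors in $\mathbb R^m$, and let $H$ be a random variable such that $G$ is independent of $(X,H)$. Put $W=X+\tau G$, where $0<\tau\le1$. Suppose that*
$$Y_s=\psi_s(W)+\sigma\xi_s,\qquad s=1,\dots,n.$$
*Here each $\psi_s$ is a $\lambda$-Lipschitz function determined by $(H,Y_{<s})$, and the $\xi_s$ are i.i.d. with density $\varpi$, independent of $(X,G,H)$. Then*
$$I(W;H,Y_1,\dots,Y_n)\le\tau^{-2}I(X;H)+\pi^2n\lambda^2/\sigma^2.$$

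*Proof.* Assume $I(X;H)<\infty$ and put $\nu=1+\tau^2$. Let $p(\cdot\mid w)$ be the density of $H$ given $W=w$ with respect to the law of $H$. Given $W=w$, the vector $X$ has law $\mathcal N(w/\nu,(\tau^2/\nu)I_m)$. Differentiating this Gaussian kernel gives
$$\nabla_w\log p(H\mid W)=\tau^{-2}\big(\mathbb E[X\mid H,W]-W/\nu\big).$$
Inequality (1), applied to linear functions, bounds the second moment of this vector by
$$\frac{2}{\nu\tau^2}I(X;H\mid W)\le\frac{2}{\nu\tau^2}I(X;H).$$

The likelihood of $(H,Y)$ is $\mathcal L(w)=p(H\mid w)\prod_s\sigma^{-1}\varpi((Y_s-\psi_s(w))/\sigma)$. Observation $s$ contributes $\pi\sigma^{-1}\tan(\pi\xi_s/2)\nabla\psi_s(W)$ to its score. This term has mean zero given $(W,H,Y_{<s})$ and second moment at most $\pi^2\lambda^2/\sigma^2$. The terms of the score are therefore orthogonal.

The function $\sqrt{\mathcal L}$ is locally Lipschitz in $w$. Apply the Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(F^2)\le2\nu\,\mathbb E\|\nabla F\|^2$ to it, and integrate over the values of $(H,Y)$. This gives
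$$I(W;H,Y)\le\frac\nu2\,\mathbb E\|\nabla\log\mathcal L(W)\|^2.$$
The claim follows because $\nu\le2$. ∎

For the algorithms, let $f_\delta(x)$ be the average of $f$ over the ball $x+\delta\mathbb B$. For a uniform unit vector $u$, we have $\nabla f_\delta(x)=\frac d\delta\mathbb E[f(x+\delta u)u]$ by [1]. Under Assumption 1, $f_\delta$ is convex and 1-Lipschitz, and $0\le f_\delta-f\le\delta$. For smooth $f$, also $f_\delta-f\le\delta^2/2$.

## 3. Lower Bounds for Slowly Varying Losses

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\beta>2$. There is $c>0$ such that the following holds for all sufficiently large $d$. Let*
$$M\le d^{2-\gamma},\qquad N\le d^2,\qquad4d^2\le T\le d^\beta,\qquad1/T\le\theta\le2.$$
*For every $M$-bit algorithm, each applicable bound below holds for some losses satisfying Assumption 1.*

*(a) With one-point feedback, $R^T\ge c\sqrt d\,N^{3/4}\min\{\theta T,\sqrt\theta\,T^{3/4}\}$.*

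*(b) With one-point feedback and smooth losses, $R^T\ge c\,(d\theta NT)^{2/3}$.*

*(c) With full information, $R^T\ge cN\min\{\theta T,\sqrt T\}$.*

In this section, all constants and the meaning of "large $d$" depend only on $\gamma$ and $\beta$.

Let $Q_0\in[1,T]$ be a parameter to be chosen at the end. Set
$$P=\lceil5\beta/\gamma\rceil,\qquad\tau=5^{-P}/48,$$
$$\kappa=\max\Big\{\big\lceil\sqrt{32\cdot8^P}/\tau\big\rceil,\ \big\lfloor(Q_0/5)^{1/(2P)}\big\rfloor\Big\},\qquad k=\kappa^2,\qquad Q=k^P.$$
Let $m$ be the largest multiple of $k^2$ with $2^Pm\le d$, and put $d_p=2^{P-p}m$. For large $d$ we have $k\le d^{\gamma/5}$ and
$$Q\asymp Q_0,\quad Q\le T/5,\quad m\asymp d,\quad k^3\le m,\quad M\le\frac{m^2}{2k^4}.\tag{5}$$
Put $L=\lfloor T/(5Q)\rfloor$ for (a) and (b). For (c), take $Q_0=T$ and $L=1$. In all cases $L\asymp T/Q_0$.

### 3.1. A tree of affine measurements

We first describe a single splitting step. Let $n=kb$. Take independent standard Gaussian matrices $B_1,\dots,B_k\in\mathbb R^{n\times b}$ and standard Gaussian vectors $Z_1,\dots,Z_k\in\mathbb R^b$. Define
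$$\rho_j=\|Z_j\|,\quad U_j=Z_j/\rho_j,\quad X_j=B_jU_j,\quad X=\Big(\kappa^{-1}\sum_{j=1}^kX_j,\ Z_1,\dots,Z_k\Big).\tag{6}$$
Given $Z$, the $X_j$ are independent standard Gaussian vectors. Hence $X$ is standard Gaussian in $\mathbb R^{2n}$.

Write a point of $\mathbb R^{2n}$ as $(y,z_1,\dots,z_k)$, and call $z_1,\dots,z_k$ its *seed blocks*. The affine maps
$$\Phi_j(y,z)=\kappa y-\sum_{l<j}X_l-\sum_{l>j}B_lz_l/\rho_l\tag{7}$$
satisfy $\Phi_j(X)=X_j$. The important feature is that the formula for $\Phi_j$ involves neither $B_j$ nor $U_j$.

Now take a complete $k$-ary tree of depth $P$. Its root carries a standard Gaussian $X_\varnothing\in\mathbb R^{d_0}$. At a node $v$ of depth $p<P$, use fresh randomness to sample the variables in (6), with $n=d_{p+1}$, from their conditional law given $X=X_v$. Give the child $vj$ the vector $X_{vj}=X_j$ and the map $\Phi_{vj}=\Phi_j$. By induction, every $X_v$ is standard Gaussian, and the variables at each internal node have exactly the law (6).

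Define
$$\Lambda_\varnothing(x)=2\sqrt d\,(x_1,\dots,x_{d_0}),\qquad\Lambda_{vj}=\Phi_{vj}\circ\Lambda_v,\qquad x^\star=\frac{(X_\varnothing,0)}{2\sqrt d}.$$
Then $\Lambda_v(x^\star)=X_v$ at every node. At each leaf, put $W_v=X_v+\tau G_v$ with a fresh standard Gaussian $G_v$.

Let $\mathcal G$ be the event that all $X_v$ and $W_v$ have norm at most $2\sqrt d$ and that, at every internal node,
$$\|[B_1,\dots,B_k]\|\le3\sqrt n,\qquad\sqrt{b/2}\le\rho_j\le2\sqrt b\quad(1\le j\le k).$$
Standard Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le CQe^{-cm/k}\le1/6$ for large $d$.

On $\mathcal G$ we have $x^\star\in\mathbb B$, and each $\Phi_j$ has Lipschitz constant at most $\sqrt{k+18k}\le5\kappa$. Thus, for every leaf $v$, the map $\Lambda_v$ has Lipschitz constant at most
$$\ell=2\cdot5^P\sqrt{dQ}.\tag{8}$$

### 3.2. A short path of convex sets

The maps of consecutive leaves differ greatly, but we will only use them on sets where the seed blocks are bounded.

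Call $x$ *admissible for $v$* if, at every proper ancestor $v'$ of $v$, each seed block of $\Lambda_{v'}(x)$ has norm at most $2\sqrt b$. Here $b$ is the block dimension at $v'$. Define the closed convex sets
$$\mathcal K_v(w)=\{x\text{ admissible for }v:\Lambda_v(x)=w\},$$
$$\mathcal K_v=\{x\text{ admissible for }v:\|\Lambda_v(x)\|\le2\sqrt d\}.$$

Formula (7) has the following consequence for a node $v$ of depth $p$.

**Translation property.** Adding $w/(2\sqrt d\,\kappa^p)$ to the first $d_p$ coordinates of $x$ adds $w$ to $\Lambda_v(x)$ and changes no seed block at a proper ancestor of $v$.

By induction on the depth, all these sets are nonempty. Moreover, the sets $\mathcal K_v(w)$ are translates of one another.

**Lemma 3.** *On $\mathcal G$, every $\mathcal K_v$ contains $x^\star$. For an internal node $v$ of depth $p$,*
$$d_H(\mathcal K_v,\mathcal K_{vj})\le7\kappa^{-p},\qquad d_H(\mathcal K_{vj},\mathcal K_{v(j+1)})\le4\kappa^{-p-1}.$$
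*For a leaf $v$, $d_H(\mathcal K_v,\mathcal K_v(W_v))\le2\kappa^{-P}$.*

*Proof.* The first claim follows from the definition of $\mathcal G$, and the last from the translation property.

Siblings have the same admissible points. For such a point $x$, write $\Lambda_v(x)=(y,z)$. Since $n\le d/2$,
$$\|\Lambda_{v(j+1)}(x)-\Lambda_{vj}(x)\|=\|B_{j+1}z_{j+1}/\rho_{j+1}-X_j\|\le8\sqrt d.$$
Translation at depth $p+1$ gives the bound for siblings.

A point of $\mathcal K_v$ can be translated into $\mathcal K_v(X_v)\subseteq\mathcal K_{vj}$ by a distance of at most $2\kappa^{-p}$. Conversely, let $x\in\mathcal K_{vj}$, and write $\Lambda_v(x)=(y,z)$ and $X_v=(Y,Z)$. Then $\|z-Z\|\le4\sqrt n$, and (7) gives
$$\kappa\|y-Y\|\le\|\Lambda_{vj}(x)-X_{vj}\|+3\sqrt{2k}\,\|z-Z\|\le(4+12\kappa)\sqrt d.$$
Hence $\|\Lambda_v(x)-X_v\|\le14\sqrt d$. A translation by at most $7\kappa^{-p}$ takes $x$ into $\mathcal K_v(X_v)\subseteq\mathcal K_v$. ∎

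Put $\mu=\sqrt m/(2\ell)$, so that $\mu\asymp Q^{-1/2}$. For a closed convex set $\mathcal K$, write $r=\mathrm{dist}(x,\mathcal K)$ and define
$$\phi_{\mathcal K}(x)=\begin{cases}r^2/(2\mu),&r\le\mu,\\ r-\mu/2,&r>\mu.\end{cases}$$
This is the Moreau envelope of the distance function. It is convex and 1-Lipschitz, and its gradient is $1/\mu$-Lipschitz. Also $\sup_x|\phi_{\mathcal K}(x)-\phi_{\mathcal K'}(x)|\le d_H(\mathcal K,\mathcal K')$.

A *move of length $n$* from $\mathcal K$ to $\mathcal K'$ consists of $n$ rounds with the functions
$$(1-s/n)\phi_{\mathcal K}+(s/n)\phi_{\mathcal K'},\qquad s=0,\dots,n-1.$$

We define the *visit* of a node recursively. The visit of a leaf $v$ has three parts, each of length $L$:

1. Move from $\mathcal K_v$ to $\mathcal K_v(W_v)$.
2. Keep the function $\phi_{\mathcal K_v(W_v)}$. We call these rounds *scored*.
3. Move back to $\mathcal K_v$.

The visit of an internal node $v$ of depth $p$ is as follows:

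1. Move from $\mathcal K_v$ to $\mathcal K_{v1}$ in $L\kappa^{P-p}$ rounds.
2. Visit $v1,\dots,vk$ in order. Between consecutive visits, move from $\mathcal K_{vj}$ to $\mathcal K_{v(j+1)}$ in $L\kappa^{P-p-1}$ rounds.
3. Move from $\mathcal K_{vk}$ to $\mathcal K_v$ in $L\kappa^{P-p}$ rounds.

The visit of the root lasts at most
$$3LQ+LQ\sum_{s=1}^P\big(2\kappa^{-s}+\kappa^{1-s}\big)\le5LQ\le T$$
rounds. Use $\phi_{\mathcal K_\varnothing}$ in the remaining rounds, and let $\phi_t$ be the function used in round $t$. The losses are
$$f_t^i=\alpha\phi_t+\frac\theta4\xi_t^i,\tag{9}$$
where $\alpha>0$ and the constants $\xi_t^i$ are drawn independently with density $\varpi$.

On $\mathcal G$, Lemma 3 gives $|\phi_t-\phi_{t-1}|\le7/(L\sqrt Q)$ everywhere, and $0\le\phi_t\le4$ on $2\mathbb B$. Thus Assumption 1 holds on $\mathcal G$ whenever
$$\alpha\le\min\{1/8,\ \theta L\sqrt Q/14\}.\tag{10}$$
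The losses are smooth if, in addition, $\alpha\le\mu$.

### 3.3. The information bound and the regret

Fix the random tape, and run the algorithm on (9). Let $H_v$ consist of its state just before the visit of $v$, together with all maps $\Phi$ on the path from the root to $v$. In particular, $H_v$ determines $\Lambda_v$, $\mathcal K_v$ and the family $\mathcal K_v(\cdot)$. We do not condition on $\mathcal G$ when computing information.

**Lemma 4.** *Under either type of feedback, the average of $I(X_v;H_v)$ over the leaves is at most $8^Pm/k$.*

*Proof.* Put $J_v=I(X_v;H_v)$, so that $J_\varnothing=0$. Fix an internal node $v$ of depth $p$, with variables (6) and $n=d_{p+1}$. No loss before the visit of $v$ uses the fresh randomness drawn at $v$. Hence $(B,Z)$ and $H_v$ are conditionally independent given $X_v$, and
$$I(B,Z;H_v)=J_v.\tag{11}$$

Let $S^{(j)}$ be the state just before the visit of $vj$, and put
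$$D_j=\big(S^{(j)},H_v,\rho,(B_l)_{l\ne j},U_{<j}\big).$$
By (7), $D_j$ determines $H_{vj}$. The variables $B_l,\rho_l,U_l$, for $1\le l\le k$, are mutually independent, and the state has at most $M$ bits. So (11) gives
$$I(B_j;D_j)\le M+I\big(B_j;H_v\mid\rho,(B_l)_{l\ne j},U_{<j}\big)\le M+J_v.\tag{12}$$

Consider the losses from the start of the visit of $v$ until the visit of $vj$. They depend only on $H_v$, the maps $\Phi_1,\dots,\Phi_j$, the subtrees of the earlier children, and the offsets $\xi_t^i$. Those subtrees are generated from $X_1,\dots,X_{j-1}$ and fresh randomness. Thus $S^{(j)}$ is a function of $(H_v,B,\rho,U_{<j})$ and of randomness independent of $(H_v,B,Z)$. Data processing and the chain rule yield
$$\sum_{j=1}^kI(U_j;D_j\mid B_j)\le\sum_{j=1}^kI(U_j;H_v\mid B,\rho,U_{<j})\le J_v.\tag{13}$$

Apply Lemma 1 to $(B_j,U_j,D_j)$ and average over $j$. By (5), (12) and (13),
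$$\frac1k\sum_{j=1}^kJ_{vj}\le3J_v+\frac{k^3}n(M+J_v)+\frac{5n}{2k}\le4J_v+\frac{3n}k.$$
Let $\iota_p$ be the average of $J_v/d_p$ over the nodes of depth $p$. Since $d_p=2n$, we obtain $\iota_{p+1}\le8\iota_p+3/k$. Therefore $\iota_P\le8^P/k$. ∎

*Proof of Theorem 1.* For one-point feedback, let $Y_v$ be the $2NL$ values observed in the first two parts of the visit of a leaf $v$. By the translation property, Lemma 2 applies with $\lambda=\alpha/(2\sqrt{dQ})$ and $\sigma=\theta/4$. Suppose that
$$\frac{8\pi^2NL\alpha^2}{dQ\theta^2}\le\frac m{32}.\tag{14}$$
Lemmas 2 and 4 and the choice of $\kappa$ then give
$$\frac1Q\sum_{v\text{ leaf}}I(W_v;H_v,Y_v)\le\frac m{16}.\tag{15}$$

For full information we have $L=1$. Let $Y_v$ be the feedback in the first round of the visit. It depends only on $H_v$ and independent offsets. So (15) follows from Lemma 2 with $n=0$, and (14) is not needed.

In both cases, $\Lambda_v(x_t^i)$ is a function of $(H_v,Y_v)$ in every scored round of $v$. For every fixed $w$,
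$$\mathbb P(\|w-W_v\|\le\sqrt m/2)\le\mathbb P(\chi_m^2\le m/4)\le e^{-m/4}.$$
Fano's inequality therefore gives
$$\mathbb P\big(\|\Lambda_v(x_t^i)-W_v\|\le\sqrt m/2\big)\le\frac{I(W_v;H_v,Y_v)+\log2}{m/4}.$$
By (15), the right side averages to at most $1/3$ for large $d$.

If this event fails and $\mathcal G$ holds, (8) implies $\mathrm{dist}(x_t^i,\mathcal K_v(W_v))\ge\mu$, and so $\phi_t(x_t^i)\ge\mu/2$. Since $\mathbb P(\mathcal G^c)\le1/6$ and all $\phi_t$ are nonnegative,
$$\mathbb E\Big[\mathbf1_{\mathcal G}\sum_{t,i}\phi_t(x_t^i)\Big]\ge NLQ\mu/4.$$

On $\mathcal G$, we have $\phi_t(x^\star)=0$ outside the visits of leaves. During the visit of a leaf $v$, the translation property gives $\phi_t(x^\star)\le\tau\|G_v\|/(2\sqrt{dQ})$. The expectation of this bound is at most $2\tau5^P\mu=\mu/24$. There are $3LQ$ such rounds, and the offsets cancel in the regret. Hence
$$\mathbb E\Big[\mathbf1_{\mathcal G}\sum_{t,i}\big(f_t^i(x_t^i)-f_t^i(x^\star)\big)\Big]\ge\alpha NLQ\mu/8.$$
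This holds for every tape. Averaging over the tape shows that some fixed loss sequence from $\mathcal G$ has
$$R^T\ge\alpha NLQ\mu/8\asymp\alpha NT/\sqrt{Q_0}.\tag{16}$$

It remains to choose the parameters. Let $\alpha=c_0a$, where $c_0$ is a sufficiently small constant. By (5), conditions (10) and (14) follow respectively from
$$a\le\min\{1,\ \theta T/\sqrt{Q_0}\}\qquad\text{and}\qquad a\le d\theta Q_0/\sqrt{NT}.$$
Smoothness follows from $a\le Q_0^{-1/2}$. We choose as follows.

| Case | $Q_0$ | $a$ | $aNT/\sqrt{Q_0}$ |
|---|---|---|---|
| (a), $\theta\ge T^{-1/2}$ | $\sqrt{NT}/(d\theta)$ | $1$ | $\sqrt{d\theta}\,(NT)^{3/4}$ |
| (a), $\theta<T^{-1/2}$ | $T\sqrt N/d$ | $\theta\sqrt T$ | $\sqrt d\,N^{3/4}\theta T$ |
| (b) | $(NT/(d\theta)^2)^{1/3}$ | $Q_0^{-1/2}$ | $(d\theta NT)^{2/3}$ |
| (c) | $T$ | $\min\{1,\theta\sqrt T\}$ | $N\min\{\sqrt T,\theta T\}$ |

The hypotheses give $1\le Q_0\le T$ and the first condition on $a$ in every row. The second condition holds with equality in the first three rows. Substitution into (16) completes the proof. ∎

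**Remark 1.** The local losses in (9) differ only by constants. Theorem 1 therefore also holds when each agent is charged the network-average loss at its own decision.

## 4. Algorithms with Nearly Linear Memory

All constants in the upper bounds are absolute. *Rounding a vector to accuracy $\varepsilon$* means rounding each coordinate toward zero on a grid of mesh $\varepsilon/\sqrt d$. This keeps points of $\mathbb B$ inside $\mathbb B$.

### 4.1. Distributed ORF for Lipschitz losses

**Assumption 2.** The agents communicate over a connected graph through a symmetric doubly stochastic matrix $A=[a_{ij}]$. Its entries are positive on the edges and the diagonal, and zero elsewhere.

Let $\|\cdot\|_\infty$ denote the maximum absolute row sum, and put
$$\Gamma=1+\sum_{s\ge0}\big\|A^s-\tfrac1N\mathbf1\mathbf1'\big\|_\infty.$$
This number is finite, and it equals 1 for a single agent. The following is the convex algorithm of [4] with rounding added.

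**Algorithm 1 (distributed ORF).** Set $x_1^i=0$. In round $t$, each agent $i$ does the following.

1. Draw an independent uniform unit vector $u_t^i$ and observe $y_t^i=f_t^i(x_t^i+\delta u_t^i)$.
2. Put $g_t^i=\frac d\delta(y_t^i-\tilde y_{t-1}^i)u_t^i$, with $g_1^i=0$. Store $\tilde y_t^i$, the value $y_t^i$ rounded to a multiple of $\theta$.
3. Put $p_t^i=\sum_ja_{ij}(x_t^j-\eta g_t^j)$. Let $x_{t+1}^i$ be $\Pi p_t^i$ rounded to accuracy $\varepsilon=1/(6\Gamma T)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with*
$$\delta=\sqrt{d\theta}\,(NT)^{-1/4}+30\Gamma\sqrt{(d+N)/T},\qquad\eta=1/(\delta T),$$
*or play 0 throughout if $\delta>1$. Each agent stores $O(d\log T)$ bits, and*
$$R^T=O\Big(\sqrt{d\theta}\,(NT)^{3/4}+\Gamma N\sqrt{(d+N)T}\Big).$$

*Proof.* The bound is $O(N\delta T)$, which is trivial for $\delta>1$. If $\delta\le1$, then $\Gamma\le\sqrt T$, and the memory claim follows.

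We use two norms on arrays $v=(v_t^i)$. The norm $|v|_\infty$ is the essential supremum of $\max_{t,i}\|v_t^i\|$, and $|v|_2^2=\frac1{NT}\sum_{t,i}\mathbb E\|v_t^i\|^2$. We write $|v|$ when an inequality holds for both.

Write $x_{t+1}^i=\sum_ja_{ij}x_t^j+v_t^i$, and let a bar denote the average over agents. Since $\sum_ja_{ij}x_t^j\in\mathbb B$, we have $|v|\le2\eta|g|+\varepsilon$. Unrolling the recursion gives
$$|(x_t^i-\bar x_t)|\le\Gamma(2\eta|g|+\varepsilon),\qquad|(x_{t+1}^i-x_t^i)|\le2\Gamma(2\eta|g|+\varepsilon).\tag{17}$$
For the second norm we used that a symmetric matrix has operator norm at most its maximum absolute row sum.

Let $\zeta_t^i$ be $y_t^i$ minus its conditional mean given the past. Then $|\zeta|_\infty\le2\delta$. As in [17, 18], we use concentration on the sphere: the Poincaré inequality gives $|\zeta|_2\le\delta/\sqrt{d-1}$. The conditional means in consecutive rounds differ by at most $\theta+\|x_t^i-x_{t-1}^i\|$. Hence
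$$|g|\le\frac d\delta\big(2\theta+2|\zeta|+2\Gamma(2\eta|g|+\varepsilon)\big).$$
Our parameters satisfy $8\Gamma\eta d\le\delta$ and $2\Gamma\varepsilon\le\theta$. Therefore
$$|g|_\infty\le6d\theta/\delta+8d,\qquad|g|_2\le6d\theta/\delta+6\sqrt d.\tag{18}$$
It follows that
$$2\Gamma\eta|g|_\infty\le12\Gamma\sqrt{N/T}+16\Gamma d/(\delta T)\le\delta/2.$$
Let $w_t$ be the average of the points $\Pi p_t^i$. By (17), we have $\|x_t^i-\bar x_t\|\le\delta$ and $\|\Pi p_t^i-w_t\|\le\delta$.

Let $x^*$ be an optimal comparator, and put $z=(1-\delta)x^*$. The projection error $e_t^i=\Pi p_t^i-p_t^i$ points radially inward, so
$$\langle e_t^i,\Pi p_t^i-z\rangle\le-\delta\|e_t^i\|.$$
Thus $\langle e_t^i,w_t-z\rangle\le0$. Since $w_t=\bar x_t-\eta\bar g_t+\bar e_t$, we obtain
$$\|\bar x_{t+1}-z\|^2\le\|w_t-z\|^2+4\varepsilon\le\|\bar x_t-\eta\bar g_t-z\|^2+4\varepsilon.\tag{19}$$

For $t\ge2$, the $g_t^i$ are conditionally independent, with means $\nabla(f_t^i)_\delta(x_t^i)$ of norm at most 1. Hence $\sum_t\mathbb E\|\bar g_t\|^2\le T(1+|g|_2^2/N)$. Convexity gives
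$$f_t^i(x_t^i)-f_t^i(x^*)\le\langle\nabla(f_t^i)_\delta(x_t^i),\bar x_t-z\rangle+3\delta.$$
Summing (19) and using (18), we find
$$\frac{R^T}N=O\Big(\delta T+\frac1\eta+\eta T\Big(1+\frac dN+\frac{d^2\theta^2}{N\delta^2}\Big)\Big).$$
This is $O(\delta T)$ because $\delta^2T\ge d$ and $\delta^4T\ge d^2\theta^2/N$. ∎

### 4.2. Optimistic residual feedback for smooth losses

For smooth losses, the term of order $\sqrt T$ can be removed. We combine a residual with optimistic gradient descent [19, 20] and the gradient predictor of SEGA [21]. Related predictors have been used with two evaluations of the same loss [22, 23]. Here each loss is evaluated once. Each agent runs the algorithm separately, so we omit its index.

**Algorithm 2 (optimistic residual feedback).** Set $\hat x_1=h_1=0$. For $s=1,\dots,\lfloor T/2\rfloor$, do the following.

1. Use the decision $x_s=\Pi(\hat x_s-\eta h_s)$ in rounds $2s-1$ and $2s$. Read a new uniform unit vector $u_s$ from the tape.
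2. Observe $f_{2s-1}(x_s-\delta u_s)$. Store $\tilde y_s$, an unbiased random rounding of this value to an adjacent multiple of $\theta$.
3. Observe $f_{2s}(x_s+\delta u_s)$, and form
$$r_s=\frac{f_{2s}(x_s+\delta u_s)-\tilde y_s}{2\delta}-\langle h_s,u_s\rangle,\qquad g_s=h_s+d\,r_su_s.$$
4. Set $\hat x_{s+1}=\Pi(\hat x_s-\eta g_s)$ and $h_{s+1}=h_s+r_su_s$, each rounded to accuracy $1/T$.

If $T$ is odd, play 0 in the last round.

**Theorem 3.** *Suppose Assumption 1 holds and the losses are smooth. Run Algorithm 2 with*
$$\delta=(d\theta/\sqrt T)^{1/3},\qquad\eta=\big(100d^3+d^2T(\delta+\theta/\delta)^2+d^3\theta T\big)^{-1/2}.$$
*Each agent stores $O(d\log T)$ bits, and*
$$R^T=O\Big(N(d\theta T)^{2/3}+Nd\sqrt{d\theta T}\Big).$$

*Proof.* We have $\delta\le1$ because $T\ge4d^2$. Also $\|h_{s+1}\|\le\|h_s\|+1+\theta/\delta$. All stored numbers are therefore polynomially bounded in $T$, which proves the memory claim.

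Put $F_s=(f_{2s-1}+f_{2s})/2$. The conditional mean of $g_s$ is $\nabla(F_s)_\delta(x_s)$. Let $w_s=\nabla F_s(x_s)-h_s$. Smoothness and Assumption 1 give
$$r_s=\langle w_s,u_s\rangle+e_s,\qquad|e_s|\le\bar e:=\delta+\theta/\delta.$$

The function $F_{s+1}-F_s$ has a 2-Lipschitz gradient and is bounded by $2\theta$ on $2\mathbb B$. A central difference of radius $\sqrt{\theta/2}$ shows that its gradient has norm at most $4\sqrt\theta$ on $\mathbb B$. Including the rounding error, we obtain
$$w_{s+1}=(I-u_su_s')w_s-e_su_s+\Delta_s,\qquad\|\Delta_s\|\le\|x_{s+1}-x_s\|+5\sqrt\theta.$$
The first two terms are orthogonal. Young's inequality gives
$$\mathbb E\|w_{s+1}\|^2\le\Big(1-\frac1{2d}\Big)\mathbb E\|w_s\|^2+2\bar e^2+3d\,\mathbb E\|\Delta_s\|^2.$$

Let $V=\sum_s\mathbb E\|x_{s+1}-x_s\|^2$, summed over consecutive steps. We have $\|w_1\|\le1$ and $\mathbb E\|g_s-h_s\|^2\le2d\,\mathbb E\|w_s\|^2+2d^2\bar e^2$. Summing the recursion over at most $T/2$ steps yields
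$$\sum_s\mathbb E\|g_s-h_s\|^2\le4d^2+5d^2T\bar e^2+300d^3\theta T+24d^3V.\tag{20}$$

For $z\in\mathbb B$, the optimality conditions of the two projections give the usual optimistic inequality
$$\begin{aligned}\langle g_s,x_s-z\rangle\le{}&\eta\|g_s-h_s\|^2+\frac1{2\eta}\big(\|\hat x_s-z\|^2-\|\hat x_{s+1}-z\|^2\big)\\&-\frac1{2\eta}\big(\|x_s-\hat x_s\|^2+\|x_s-\hat x_{s+1}\|^2\big)+\frac4{\eta T}.\end{aligned}$$
The last term accounts for rounding. After summing and taking expectations, the two subtracted squares on the second line contribute at most $-V/(4\eta)$. This cancels the term $24\eta d^3V$ arising from (20), because $\eta^2\le1/(100d^3)$. Thus
$$\sum_s\mathbb E\langle g_s,x_s-z\rangle=O(1/\eta).$$
By convexity and the smoothing bound, each agent has regret $O(1/\eta+\delta^2T)$ against $z$. Substitute the parameters and sum over the agents. ∎

### 4.3. Full information and the resulting rates

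**Theorem 4.** *Suppose Assumption 1 holds and the agents have full information. Then $R^T=O(N\min\{\theta T,\sqrt T\})$ is attainable with $O(d\log T)$ bits per agent. With unlimited memory, $R^T=O(N\sqrt{(1+\theta^2T)\,d\log T})$ is attainable.*

*Proof.* Both bounds follow from standard methods. An agent may play a minimizer over $\mathbb B$ of its previous loss, rounded to accuracy $1/T$. After the first round, this costs at most $2\theta+1/T$ per round against any comparator. Alternatively, projected subgradient descent with step $T^{-1/2}$ and the same rounding has regret $O(\sqrt T)$.

For the second bound, consider $n$ experts whose loss vectors satisfy $\sum_t\max_j|l_t(j)-l_{t-1}(j)|^2\le V$, where $l_0=0$ and $V$ is known. Optimistic exponential weights has expected regret $O(\sqrt{V\log n})$ [19, 20]. Apply it to a $1/T$-net of $\mathbb B$, with $n\le(3T)^d$ and $V=1+\theta^2T$. ∎

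**Corollary 1.** *Assume the hypotheses of Theorem 1 and Assumption 2. Let $M\ge CNd\log T$ for a sufficiently large absolute constant $C$. Up to constants depending on $\gamma$ and $\beta$, the minimax regret of $M$-bit algorithms is as follows.*

| Feedback and losses | Range of $\theta$ | Minimax regret |
|---|---|---|
| One-point, Lipschitz | $\Gamma^2\sqrt{N/T}\le\theta\le2$ | $\sqrt{d\theta}\,(NT)^{3/4}$ |
| One-point, smooth | $d^5/T\le\theta\le2$ | between $N^{2/3}(d\theta T)^{2/3}$ and $N(d\theta T)^{2/3}$ |
| Full information, Lipschitz | $1/T\le\theta\le2$ | $N\min\{\theta T,\sqrt T\}$ |

*Proof.* The bounds on $M$ imply $N\le d$. In the stated ranges, the first terms in Theorems 2 and 3 dominate the second terms up to constants. Combine Theorems 1–4. ∎

**Remark 2.** Take $\theta=T^{-1/2}$ and multiply all losses by $\sqrt T$. They now change by at most 1 per round, and their magnitudes and Lipschitz constants are at most $\sqrt T$. Under the hypotheses of Theorem 1, the regret is $\Omega(NT)$ even with full information. With full information and unlimited memory, Theorem 4 gives $O(N\sqrt{dT\log T})$. At these horizons, memory therefore decides whether bounded variation permits vanishing average regret.

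## 5. Conclusion

At polynomial horizons in high dimension, slow variation does not compensate for subquadratic memory. On a fixed network, distributed ORF is optimal among such algorithms for Lipschitz losses when $\theta\gtrsim T^{-1/2}$. Its optimistic variant is optimal for smooth losses when $\theta\ge d^5/T$. With full information, no such algorithm improves in order on the better of gradient descent and following the last minimizer.

Three gaps remain. We do not match the one-point Lipschitz lower bound for $\theta\ll T^{-1/2}$. The smooth bounds differ by $N^{1/3}$ on growing networks. The lower bounds are not proved for superpolynomial horizons.
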